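\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ci{\perp}
\def\nci{\not\perp}
\def\ra{\rightarrow}
\def\lr{\leftrightarrow}
\def\tie{\bowtie}
\def\sm{\setminus}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Reading All the Dependencies of a Variable]{Reading All the Dependencies of a Variable from Mixed Graphs without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper studies which conditional dependencies are guaranteed by a graph when all its edges are effective but faithfulness is not assumed. We give a graphical criterion that identifies exactly the dependencies of a variable on a set of variables that hold in every Gaussian distribution with the given graph. It applies to ancestral graphs, acyclic directed mixed graphs, AMP chain graphs and maximal covariance-concentration graphs (MCCGs). For all these families but AMP chain graphs, we decide the criterion in polynomial time.

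We then prove that, for every MCCG, the same criterion identifies exactly the dependencies of a variable that hold in every weakly transitive compositional graphoid with that graph. The existing criterion for these graphoids is incomplete in this sense, and it needs a restriction on the cycles of the graph.

Finally, we locate the limits of efficient criteria. The problem is coNP-complete for AMP chain graphs and coNP-hard for LWF chain graphs. With two variables in place of one, it is coNP-hard already for concentration graphs. With three, its Gaussian version is complete for the universal theory of the reals.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

This paper is about the dependencies that can be read from a graphical model. A separation in the graph guarantees an independence. The lack of a separation does not guarantee a dependence, because different paths may cancel each other. It is customary to exclude cancelation by assuming faithfulness, although distributions that are nearly unfaithful can be abundant \citep{Uhler2013}. However, some dependencies cannot be canceled. They hold as soon as every edge of the graph is effective. We ask which dependencies these are.

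The question has been answered in part. \citet{Bouckaert1995} reads dependencies from minimal independence maps of graphoids. \citet{Becker2000} show that a Gaussian distribution is faithful to its concentration graph when the latter is a tree. For graphoids that satisfy weak transitivity and composition (WTC graphoids), there are criteria for polytrees \citep{Pena2007}, concentration graphs \citep{Pena2009} and covariance graphs \citep{Pena2013b}; see also \citet{Wermuth2012}. \citet[Section 5]{Pena2013a} unifies the last two in a criterion for maximal covariance-concentration graphs (MCCGs), provided that no cycle has both undirected and bidirected edges. That criterion looks for two nodes with a single open path between them. It finds every dependence that can be derived with nine inference rules. As its author points out, it does not find every dependence that is common to all the WTC graphoids with the given graph. Completeness in this stronger sense is our goal. In related work, \citet{Drton2024} add one independence between two variables to the Gaussian model of a directed and acyclic graph (DAG), and they characterize when the result is a union of DAG models.

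Our results are presented in three sections and summarized in Table \ref{tab:summary}. In Section \ref{sec:gaussian}, we consider Gaussian distributions. We give a graphical criterion that holds if and only if a variable $A$ is dependent on a set $Y$ given a set $Z$ for all nonzero values of the edge parameters. In fact, we describe all the possible sets of variables on which $A$ depends given $Z$. The graphs may have directed, undirected and bidirected edges. They include ancestral graphs \citep{Richardson2002}, acyclic directed mixed graphs (ADMGs), MCCGs, and chain graphs (CGs) under the Andersson-Madigan-Perlman (AMP) interpretation \citep{Andersson2001}. We also give a polynomial time algorithm that decides the criterion for the first three of these families.

In Section \ref{sec:wtc}, we return to the setting of \citet{Pena2013a}. We prove that our criterion is sound for every WTC graphoid and every MCCG, with no restriction on the cycles. So the WTC graphoid properties entail every dependence of a variable that the Gaussian distributions with the given MCCG have in common.

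In Section \ref{sec:hard}, we show that two restrictions of our algorithm are unavoidable unless P${}={}$NP. It cannot be extended from one variable to two, neither for Gaussian distributions nor for WTC graphoids. Thus, no efficient criterion can remove the incompleteness noted by \citet{Pena2013a} for arbitrary sets. Nor can the algorithm be extended to all the CGs under the AMP or the Lauritzen-Wermuth-Frydenberg (LWF) interpretation.

\begin{table}[t]
\caption{Complexity of deciding whether $X \nci_p Y | Z$ for every $p$ with a given graph. The sizes of $Y$ and $Z$ are unrestricted.}\label{tab:summary}
\centering
\small
\begin{tabular}{llcll}
\hline
Graphs & $p$ & $|X|$ & Complexity & Theorems\\
\hline
Ancestral graphs, ADMGs & Gaussian & 1 & polynomial & \ref{the:main}, \ref{the:algorithm}\\
MCCGs & Gaussian or WTC & 1 & polynomial & \ref{the:algorithm}, \ref{the:wtc}\\
AMP CGs & Gaussian & 1 & coNP-complete & \ref{the:main}, \ref{the:amp}\\
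LWF CGs & Gaussian & 1 & coNP-hard & \ref{the:lwf}\\
Concentration graphs & Gaussian or WTC & 2 & coNP-hard & \ref{the:two}\\
Concentration graphs & Gaussian & 3 & $\forall\mathbb{R}$-complete & \ref{the:three}\\
\hline
\end{tabular}
\end{table}

We borrow two ideas from combinatorial matrix theory. The first is zero forcing \citep{AIM2008}, together with its variants for positive semidefinite matrices \citep{Barioli2010} and for matrices with zero diagonal \citep{IMA2010}. The second is the notion of fort \citep{Fast2018}, which describes the supports of the null vectors of the symmetric matrices with a given graph \citep{Hicks2022,Han2026}. \citet{vanWaarde2020} use a related simplification process to decide whether a transfer matrix has full rank for all the edge weights of a directed network. Our setting differs in that each parameter acts on both sides of a covariance, and in that positive definiteness is required only of certain blocks of an indefinite matrix. This is why our forts live in an auxiliary graph and obey three further conditions.

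\section{Preliminaries}\label{sec:preliminaries}

In this section, we fix the notation and recall the results that we need. Graphs and distributions are over a finite set $V$, and we write $i$ for $\{i\}$. A graph may have undirected edges $i - j$, directed edges $i \ra j$ and bidirected edges $i \lr j$. It has no loops, but edges of different types may join the same two nodes. If $j - i$, $j \ra i$ or $j \lr i$ is in the graph, then $j$ is respectively a neighbor, a parent or a spouse of $i$. We denote the neighbors and the spouses of $i$ by $ne(i)$ and $sp(i)$. Moreover, $ne[i]=ne(i) \cup i$ and $sp(J)=\bigcup_{j \in J} sp(j)$. A set is complete if every two of its nodes are joined by an undirected edge. An undirected component is a connected component of the subgraph formed by the undirected edges. We refer to the following constraints.
\begin{itemize}
\item[C1:] If $i$ has a spouse, then $ne(i)$ is complete.
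\item[C2:] No bidirected edge has both ends in the same undirected component.
\item[C3:] If $i$ has a parent, then $ne(i)$ is complete.
\end{itemize}
Note that if $ne(i)$ is complete, then $ne[i] \subseteq ne[j]$ for all $j \in ne(i)$.

We call a graph admissible if it has no directed cycle and satisfies C1. A MCCG is a graph without directed edges that satisfies C1 and C2. An ADMG has neither undirected edges nor directed cycles. A CG has no bidirected edges, and its undirected components can be ordered so that every directed edge points to a later component. All these graphs are admissible, and so are ancestral graphs and marginal AMP CGs \citep{Pena2014}. MCCGs, ADMGs and ancestral graphs satisfy C3 too.

Given an admissible graph $G$, let $\NN(G)$ be the set of Gaussian distributions whose covariance matrix has the form
\[
\Sigma=(I-\Lambda)^{-1} \, \Omega \, (I-\Lambda)^{-T}, \qquad \Omega=\Theta^{-1}+\Phi,
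\]
where $\Theta$ and $\Omega$ are symmetric and positive definite, $\Lambda$ and $\Phi$ have zero diagonal and, for $i \neq j$,
\[
\Lambda_{ij} \neq 0 \Leftrightarrow j \ra i, \qquad \Theta_{ij} \neq 0 \Leftrightarrow i - j, \qquad \Phi_{ij} \neq 0 \Leftrightarrow i \lr j.
\]
This is the usual parameterization of ADMGs, ancestral graphs \citep[Section 8]{Richardson2002} and AMP CGs \citep[Section 5]{Andersson2001}, with the requirement that no edge parameter is zero. We write $\Theta \succ 0$ and $\Theta \succeq 0$ for positive definiteness and semidefiniteness.

A WTC graphoid $p$ is a set of statements $X \ci_p Y | Z$, with $X$, $Y$ and $Z$ disjoint, that includes those with $Y=\emptyset$ and has the following properties.
\begin{itemize}
\item Symmetry: $X \ci_p Y | Z$ implies $Y \ci_p X | Z$.
\item Decomposition: $X \ci_p Y \cup W | Z$ implies $X \ci_p Y | Z$.
\item Weak union: $X \ci_p Y \cup W | Z$ implies $X \ci_p Y | Z \cup W$.
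\item Contraction: $X \ci_p Y | Z \cup W$ and $X \ci_p W | Z$ imply $X \ci_p Y \cup W | Z$.
\item Intersection: $X \ci_p Y | Z \cup W$ and $X \ci_p W | Z \cup Y$ imply $X \ci_p Y \cup W | Z$.
\item Composition: $X \ci_p Y | Z$ and $X \ci_p W | Z$ imply $X \ci_p Y \cup W | Z$.
\item Weak transitivity: for a node $k$, $X \ci_p Y | Z$ and $X \ci_p Y | Z \cup k$ imply $X \ci_p k | Z$ or $k \ci_p Y | Z$.
\end{itemize}
We use the first two without mention. The independencies of a regular Gaussian distribution form a WTC graphoid \citep{Studeny2005}.

An inner node of a path in a MCCG $G$ is a triplex node if at least one of its two edges in the path is bidirected. The path is $Z$-open if its triplex nodes are in $Z$ and its other inner nodes are not. We write $X \ci_G Y | Z$ if no path between $X$ and $Y$ is $Z$-open. We say that $G$ is a minimal MCCG (MMCCG) of a WTC graphoid $p$ when
\begin{itemize}
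\item for $i$ and $j$ in different undirected components, $i \lr j$ is in $G$ if and only if $i \nci_p j$, and
\item for $i$ and $j$ in the same undirected component $K$, $i - j$ is in $G$ if and only if $i \nci_p j | K \sm \{i,j\}$.
\end{itemize}
In that case, $X \ci_G Y | Z$ implies $X \ci_p Y | Z$ \citep[Corollary 2 and Section 5]{Pena2013a}. By C2, the regular Gaussian distributions that have $G$ as a MMCCG are exactly those in $\NN(G)$.

The concentration graph of a WTC graphoid $p$ has the edge $i - j$ if and only if $i \nci_p j | V \sm \{i,j\}$. The single path criterion states that $i \nci_p j | Z$ whenever exactly one path between $i$ and $j$ in this graph avoids $Z$ \citep[Theorem 5]{Pena2009}.

\section{Identifying Dependencies in Gaussian Distributions}\label{sec:gaussian}

In this section, we state our criterion and prove that it is sound and complete for $\NN(G)$. We fix an admissible graph $G$, a node $A$, and disjoint sets $Y, Z \subseteq V \sm A$.

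The criterion is read from an undirected graph $\widehat{G}$ with three layers, which we call the lifted graph. Its first layer has a node $i^1$ for each $i \in V \sm Z$. Its second and third layers have nodes $i^2$ and $i^3$ for each $i \in V$. Its edges are
\begin{itemize}
\item $i^1 i^2$ for each $i \notin Z$, and $i^2 i^3$ for each $i$,
\item $j^1 i^2$ for each edge $j \ra i$ in $G$ with $j \notin Z$,
\item $i^2 j^2$ for each edge $i \lr j$ in $G$, and
\item $i^3 j^3$ for each edge $i - j$ in $G$.
\end{itemize}
The terminals of $\widehat{G}$ are $A^1$ and the nodes in the third layer. We write $Y^1=\{i^1 : i \in Y\}$, and we denote by $\widehat{G}_S$ the subgraph induced by $S$. A bridge is an edge that is in no cycle. Its removal splits its connected component into two sides.

\begin{definition}\label{def:fort}
A set $S$ of nodes of $\widehat{G}$ is an $A$-fort if $A^1 \in S$ and
\begin{itemize}
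\item[F1:] no node outside $S$ has exactly one neighbor in $S$,
\item[F2:] every terminal in $S$ is connected to $A^1$ in $\widehat{G}_S$,
\item[F3:] both sides of every bridge of $\widehat{G}_S$ contain a terminal, and
\item[F4:] if $i^2 j^2$ is an edge of $\widehat{G}_S$, then $i^3, j^3 \in S$.
\end{itemize}
We say that $A$ is tied to $Y$ given $Z$, denoted as $A \tie_G Y | Z$, if every $A$-fort meets $Y^1$.
\end{definition}

\subsection{Soundness and Completeness of the Criterion}

We start with the linear system behind the lifted graph. Let $L$, $\Phi$, $N$ and $\Theta$ be $V \times V$ matrices, with $\Phi$ and $\Theta$ symmetric and $N$ diagonal. Let $L_0$ consist of the columns of $L$ indexed by $V \sm Z$. We index the symmetric matrix
\[
M=\begin{pmatrix} 0 & L_0^T & 0\\ L_0 & -\Phi & -N\\ 0 & -N & \Theta \end{pmatrix}
\]
and the vector $x=(v,a,b)$ by the three layers of $\widehat{G}$, and we extend $v$ with zeros on $Z$. Then, $Mx$ vanishes outside $A^1$ if and only if
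\begin{equation}\label{eq:system}
(L^T a)_i=0 \text{ for } i \notin Z \cup A, \qquad Lv=Nb+\Phi a, \qquad \Theta b=Na.
\end{equation}
For $p \in \NN(G)$, let $dep(p)$ consist of $A$ and the nodes $i \notin Z \cup A$ such that $A \nci_p i | Z$.

\begin{lemma}\label{lem:sound}
For every $p \in \NN(G)$, there is an $A$-fort $S$ with $\{i : i^1 \in S\}=dep(p)$.
\end{lemma}

\begin{proof}
Take parameters $\Lambda$, $\Theta$ and $\Phi$ for $p$, and let $L=I-\Lambda$ and $N=I$. Then, the nonzero entries of $M$ are those at the edges of $\widehat{G}$ and the diagonal entries of the third layer. Let $v_i$ be the covariance of $A$ and $i$ given $Z$, so that the support of $v$ is $dep(p)$. The conditional covariance matrix given $Z$ is the inverse of the block of $\Sigma^{-1}$ indexed by $V \sm Z$. Hence, $\Sigma^{-1}v$ vanishes outside $Z \cup A$. It follows that (\ref{eq:system}) holds with $a=L^{-T}\Sigma^{-1}v$ and $b=\Theta^{-1}a$.

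Let $S$ consist of the support of $x$ and the nodes $i^3$ such that $b_i=0$ and $a_i a_j \neq 0$ for some $j \in sp(i)$. We call the latter the added nodes. If $i^3$ is added, then $(\Theta b)_i=a_i \neq 0$ and, thus, $b_k \neq 0$ for some $k \in ne(i)$. Clearly, $A^1 \in S$ and F4 holds.

We first prove F1. Let $n \notin S$. Since $(Mx)_n=0$ and $x_n=0$, the node $n$ does not have exactly one neighbor in the support of $x$. If $n$ is adjacent to an added node $i^3$, then $n$ is in the third layer because $i^2 \in S$. By C1, $n$ is also adjacent to the node $k^3 \in S$ found above. This proves F1.

We now prove F3. Assume to the contrary that $nm$ is a bridge and that the side $F$ of $n$ has no terminal. Then, $nm$ is the only edge between $F$ and $S \sm F$. So $F$ contains no edge $i^2 j^2$, because $i^2 i^3$ and $j^2 j^3$ would be two such edges by F4. Therefore, every edge within $F$ joins the first layer to the second. Add up the equations $x_r (Mx)_r=0$ for the nodes $r \in F$ in the first layer, and subtract those for the nodes $r \in F$ in the second. The edges within $F$ cancel, which leaves $x_n M_{nm} x_m=0$. Since $x_n \neq 0$, the node $m$ is an added node $i^3$, and $n=i^2$. But then $i^2$ has a neighbor $j^2 \in S$, which must be in $F$. This is a contradiction.

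Finally, we prove F2. Let $T$ be the set of nodes of $S$ that are not connected to $A^1$ in $\widehat{G}_S$. Let $x'=(v',a',b')$ agree with $x$ on $T$ and be zero elsewhere. Then, $(Mx')_n=(Mx)_n=0$ for all $n \in T$. Multiplying by $x'_n$ and adding up over each layer gives
\[
a'^T L v'=0, \qquad a'^T L v'=a'^T b'+a'^T \Phi a', \qquad b'^T \Theta b'=b'^T a'.
\]
Hence, $b'^T \Theta b'+a'^T \Phi a'=0$. Let $w=\Theta b'$, and let $i$ have a spouse. By C1, the nodes $k^3 \in S$ with $k \in ne[i]$ are all in $T$ or all outside $T$. So $w_i \in \{a_i,0\}$ and, if $i^2, i^3 \in S$, then $w_i=a'_i$. Consequently, $w_i w_j=a'_i a'_j$ for every edge $i \lr j$: Both sides are zero if $a_i a_j=0$, and F4 applies otherwise. Then,
\[
w^T \Omega w=b'^T \Theta b'+w^T \Phi w=0.
\]
Since $\Omega \succ 0$, we have $w=0$ and $b'=0$. Thus, $T$ contains no terminal from the support of $x$. It contains no added node either, because each of them is adjacent to such a terminal.
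\end{proof}

For the converse, we use a standard fact. Let $\Delta$ be the Laplacian matrix of an undirected graph, possibly with parallel edges, and let the vector $s$ have a positive sum over each connected component. Then,
\begin{equation}\label{eq:laplacian}
\diag(s)+t\Delta \succ 0 \quad \text{for all large } t.
\end{equation}
Indeed, a sequence of unit vectors violating this as $t \to \infty$ would accumulate at a unit vector $z$ with $\Delta z=0$ and $z^T \diag(s) z \leq 0$. This is impossible, because $z$ is constant on each component.

\begin{lemma}\label{lem:complete}
For every $A$-fort $S$, there is some $p \in \NN(G)$ with $dep(p)=\{i : i^1 \in S\}$.
\end{lemma}

\begin{proof}
Let $x=(v,a,b)$ be the indicator vector of $S$. We construct a matrix $M$ that is nonzero exactly at the edges of $\widehat{G}$ and on the diagonal of the third layer, and that satisfies (\ref{eq:system}) and
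\begin{equation}\label{eq:positive}
\Theta \succ 0, \qquad N\Theta^{-1}N+\Phi \succ 0.
\end{equation}
All the entries are zero until they are set. Partition $V$ as follows:
\begin{itemize}
\item $P$ contains the nodes $i$ with $i^2 \in S$ and $j^2 \in S$ for some $j \in sp(i)$. By F4, $i^3 \in S$.
\item $R$ contains the nodes $i$ with $i^3 \in S$, $i^2 \notin S$ and $j^2 \in S$ for some $j \in sp(i)$.
\item $Q$ contains the remaining nodes $i$ with $i^3 \in S$.
\item $O$ contains the nodes $i$ with $i^3 \notin S$.
\end{itemize}

If $k \in R$, then the neighbors of $k^3$ in $S$ are pairwise adjacent by C1. So $k^3$ is not an inner node of any shortest path in $\widehat{G}_S$. By F2, there is a shortest path from $k^3$ to $A^1$, and its second node gives a neighbor $\pi(k) \in P \cup Q$ of $k$. Every $i \in O$ with $i^2 \in S$ has a neighbor $\pi(i) \in P \cup Q$ as well. To see this, apply F1 to $i^3$ to obtain a neighbor $k \notin O$ of $i$. If $k \in R$, then $\pi(k)$ is a neighbor of $i$ by C1.

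\smallskip
\noindent\textbf{Step 1: A flow.} For each $i \in P \cup Q$, send one unit of flow from $A^1$ to $i^3$ along a shortest path in $\widehat{G}_S$. Call the resulting flow $f_0$. By F3, every edge of $\widehat{G}_S$ is in a cycle or in a path between two terminals. A generic linear combination $f_1$ of unit flows along these cycles and paths is nonzero on every edge. For small $\epsilon>0$, the flow $f=f_0+\epsilon f_1$ is nonzero on every edge of $\widehat{G}_S$, and it is conserved at every node that is not a terminal.

For each edge $j^1 i^2$ of $\widehat{G}_S$, let $L_{ij}$ be the flow from $j^1$ to $i^2$. Conservation gives the first equation in (\ref{eq:system}). Let $\phi_i$ be the total flow from the first layer into $i^2$, with $\phi_i=0$ if $i^2 \notin S$. For each edge $i - j$ with $i \in P$ and $j \in Q$, let $\Theta_{ij}=\Theta_{ji}$ be the flow from $j^3$ to $i^3$. Define
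\[
s_i=\phi_i+\sum_{j \in Q} \Theta_{ij} \quad (i \in P), \qquad s_j=\phi_j-\sum_{i \in P} \Theta_{ij} \quad (j \in Q).
\]
Let $K$ be a connected component of $Q$ under the undirected edges, or of $P$ under the undirected and bidirected edges. Up to $O(\epsilon)$, the sum of $s$ over $K$ is the net flow into the set $\{i^2,i^3 : i \in K\} \cap S$, since $f_0$ avoids the nodes $k^3$ with $k \in R$. So this sum is $|K|+O(\epsilon)$. We fix $\epsilon$ so that all these sums are positive.

\smallskip
\noindent\textbf{Step 2: The nodes in $Q$.} Let $\Delta_Q$ be the Laplacian of the undirected edges within $Q$, and set $\Theta_{QQ}=\diag(s_Q)+t\Delta_Q$. Then, $(\Theta b)_j=\phi_j$ for $j \in Q$. If $j^2 \in S$, set $N_{jj}=\phi_j$. This is the flow along $j^2 j^3$, so it is nonzero. If $j^2 \notin S$, then F1 and $j \notin R$ imply that $j^2$ has a neighbor $k^1 \in S$. Set $N_{jj}=L_{jk}=1$, which does not change $L^T a$. In either case, row $j$ of the last two equations in (\ref{eq:system}) holds.

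\smallskip
\noindent\textbf{Step 3: The nodes in $P$.} Let $\Delta_1$ and $\Delta_2$ be the Laplacians of the undirected and of the bidirected edges within $P$. Let $d_i \geq 1$ be the number of spouses of $i \in P$ that are in $P$. Set $\Phi_{ij}=-t'$ for each edge $i \lr j$ within $P$, and
\[
N_{ii}=\phi_i+t'd_i, \qquad \Psi=\diag(s_P)+t\Delta_1+t'\Delta_2, \qquad \Theta_{PP}=2N_{PP}+\Phi_{PP}-\Psi.
\]
The off-diagonal entries of $\Theta_{PP}$ are $t$ at the undirected edges and zero elsewhere. Its diagonal entries are $t'd_i$ plus terms that do not depend on $t'$. For $i \in P$,
\[
(Nb+\Phi a)_i=\phi_i=(Lv)_i, \qquad (\Theta b)_i=2N_{ii}-t'd_i-s_i+\sum_{j \in Q}\Theta_{ij}=N_{ii},
\]
as (\ref{eq:system}) requires. By (\ref{eq:laplacian}), we can fix $t$ so that $\Theta_{QQ} \succ 0$ and $\Psi \succ 0$ for all $t' \geq t$. We then take $t' \geq t$ so large that $N_{PP}$ is nonsingular and $\Theta$ is positive definite on $P \cup Q$.

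\smallskip
\noindent\textbf{Step 4: The nodes in $O$.} For $i \in O$, set $N_{ii}=1$. If $i^2 \in S$, also set $\Theta_{i\pi(i)}=\Theta_{\pi(i)i}=1$. Then, $(\Theta b)_i=a_i$, and $(Lv)_i=0$ by conservation. The other rows of (\ref{eq:system}) are unaffected because $b_i=0$. Take the entries $\Theta_{ii}$ so large that $\Theta$ is positive definite on $V \sm R$.

At this point, (\ref{eq:positive}) holds for the matrices restricted to $V \sm R$. Indeed, $\Phi$ vanishes outside $P \times P$. So the block of $N\Theta^{-1}N+\Phi$ indexed by $Q \cup O$ is positive definite, and its Schur complement is
\[
N_{PP}(\Theta_{PP})^{-1}N_{PP}+\Phi_{PP} \succeq 2N_{PP}-\Theta_{PP}+\Phi_{PP}=\Psi \succ 0.
\]
The first inequality is the expansion of $(N_{PP}-\Theta_{PP})(\Theta_{PP})^{-1}(N_{PP}-\Theta_{PP}) \succeq 0$.

\smallskip
\noindent\textbf{Step 5: The nodes in $R$.} For $k \in R$, choose a spouse $j$ with $j^2 \in S$. Set $N_{kk}=1$ and $\Phi_{kj}=\Phi_{jk}=-1$, and add $\delta (e_k-e_{\pi(k)})(e_k-e_{\pi(k)})^T$ to $\Theta$, where $\delta>0$ and $e_k$ denotes a unit coordinate vector. Since $a_k=0$ and $b_k=b_{\pi(k)}=1$, all of (\ref{eq:system}) now holds. The new $\Theta^{-1}$ is the covariance matrix obtained from the old one by letting each $k \in R$ equal $\pi(k)$ plus an independent noise with variance $1/\delta$. Thus, the block of $N\Theta^{-1}N+\Phi$ indexed by $V \sm R$ is unchanged. As $\delta \to 0$, the diagonal entries indexed by $R$ tend to infinity and all the other entries stay fixed. So (\ref{eq:positive}) holds for small $\delta$.

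\smallskip
\noindent\textbf{Step 6: The remaining edges.} Consider an edge $nm$ of $\widehat{G}$ at which $M$ is still zero. One of the following cases applies, where all the changes to $M$ are symmetric.
\begin{description}
\item[Case 1] $n, m \notin S$. Then, add $\eta$ to $M_{nm}$.
\item[Case 2] $n \notin S$ and $m \in S$. By F1, $n$ has another neighbor $m' \in S$. Add $\eta$ to $M_{nm}$ and $-\eta$ to $M_{nm'}$.
\item[Case 3] $n, m \in S$. Then, $n=i^3$ and $m=j^3$, because the other edges of $\widehat{G}_S$ already have nonzero entries. Add $\eta (e_i-e_j)(e_i-e_j)^T$ to $\Theta$.
\end{description}
None of these changes affects $Mx$. For small $\eta \neq 0$, they preserve (\ref{eq:positive}) and turn no nonzero entry into zero. Treating the edges one by one completes the construction of $M$.

\smallskip
\noindent\textbf{Step 7: The distribution.} Fill in the columns $j \in Z$ of $L$ with $L_{jj}=1$ and $L_{ij}=1$ for each edge $j \ra i$. Since $G$ has no directed cycle, $L$ is invertible. Let $p$ have covariance matrix $\Sigma=L^{-1}(N\Theta^{-1}N+\Phi)L^{-T}$. If $D$ is the diagonal part of $L$, then the parameters $I-D^{-1}L$, $DN^{-1}\Theta N^{-1}D$ and $D^{-1}\Phi D^{-1}$ show that $p \in \NN(G)$. By (\ref{eq:system}), $\Sigma L^T a=L^{-1}(Nb+\Phi a)=v$. Hence, $\Sigma^{-1}v$ vanishes outside $Z \cup A$, whereas $v$ is nonzero and vanishes on $Z$. So $v$ is a nonzero multiple of the vector of covariances with $A$ given $Z$, and its support is $dep(p)$.
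\end{proof}

\begin{theorem}\label{the:main}
Let $G$ be an admissible graph. The sets $dep(p)$ with $p \in \NN(G)$ are exactly the sets $\{i : i^1 \in S\}$ where $S$ is an $A$-fort. In particular, $A \nci_p Y | Z$ for all $p \in \NN(G)$ if and only if $A \tie_G Y | Z$.
\end{theorem}

\begin{proof}
The first statement combines Lemmas \ref{lem:sound} and \ref{lem:complete}. For the second, note that $A \ci_p Y | Z$ if and only if $Y \cap dep(p)=\emptyset$.
\end{proof}

\subsection{Algorithm for Deciding the Criterion}

When $G$ satisfies C3, there is no need to search through the $A$-forts. The algorithm in Table \ref{tab:algorithm} paints black the nodes that cannot be in an $A$-fort disjoint from $Y^1$. We call a set $S$ stalled if $A^1 \in S$ and neither R1 nor R2 changes any color when the white nodes are those in $S$.

\begin{table}[t]
\caption{Algorithm for deciding whether $A \tie_G Y | Z$.}\label{tab:algorithm}
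\centering
\small
\begin{tabular}{rp{12.5cm}}
\hline
& Input: An admissible graph $G$ that satisfies C3, and $A$, $Y$ and $Z$.\\[1mm]
1 & Paint the nodes in $Y^1$ black and the other nodes of $\widehat{G}$ white\\
2 & Apply the following rules until no color changes\\
& R1: If a node is black or is not a terminal, and it has exactly one white neighbor, then paint that neighbor black\\
& R2: Paint black all the nodes in the third layer that are not connected to $A^1$ by a path of white nodes\\
3 & Answer that $A \tie_G Y | Z$ if and only if $A^1$ is black\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:stalled}
Every $A$-fort is stalled. A stalled set that is disjoint from $Y^1$ remains white throughout the algorithm.
\end{lemma}

\begin{proof}
Let $S$ be an $A$-fort. By F1 and F2, R1 does not apply at a node outside $S$, and R2 does not apply. A node of $S$ with exactly one neighbor in $S$ is a side of a bridge, so it is a terminal by F3. Thus, $S$ is stalled.

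Now let a stalled set $S$ be white at some moment. If R1 at a node $n$ paints a node of $S$, then $n$ has exactly one neighbor in $S$, and $n$ is outside $S$ or is not a terminal. This contradicts that $S$ is stalled. R2 cannot paint a node of $S$ either, because the terminals in $S$ are connected to $A^1$ within $S$.
\end{proof}

\begin{theorem}\label{the:algorithm}
Let $G$ be an admissible graph that satisfies C3, and let $E$ be its set of edges. The algorithm in Table \ref{tab:algorithm} decides whether $A \tie_G Y | Z$ in time $O(|V|(|V|+|E|))$.
\end{theorem}

\begin{proof}
If $A^1$ ends black, then $A \tie_G Y | Z$ by Lemma \ref{lem:stalled}. Assume that it ends white. We prove that the final white set $S$ is an $A$-fort. F1 and F2 hold because no rule applies.

We claim that if $i^2$ is in $S$ and has a neighbor in $S$, then $i^3 \in S$. Assume to the contrary that $i^3$ is black, and consider the following cases.
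\begin{description}
\item[Case 1] $i$ has no parent and no spouse. Then, $i^1$ is the only white neighbor of $i^2$. So R1 applies, which is a contradiction.
\item[Case 2] $i$ has a parent or a spouse. Then, $ne(i)$ is complete by C1 and C3. Since $i^2$ still has a white neighbor, $i^3$ was not painted by R1 at $i^2$. So it was painted by R2, or by R1 at a black node $j^3$ with $j \in ne(i)$. In both cases, $k^3$ was black afterwards for all $k \in ne[i]$; in the second case this is because $ne[i] \subseteq ne[j]$. Thus, $i^2$ is the only white neighbor of $i^3$. So R1 applies, which is a contradiction.
\end{description}

The claim implies F4. To prove F3, assume that $nm$ is a bridge of $\widehat{G}_S$ and that the side $F$ of $n$ has no terminal. Since R1 does not apply, every node of $F$ has at least two neighbors in $S$. So $F$ contains a path $n, n', n''$. One of $n'$ and $n''$ is a node $i^2$, because there is no edge within the first layer. By the claim, $i^3 \in S$ and, thus, $i^3 \in F$. This is a contradiction.

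The lifted graph has $O(|V|+|E|)$ edges. If we keep count of the white neighbors of each node, then all the applications of R1 together take linear time. R2 takes linear time, and it changes some color at most $|V|$ times. Running R2 only when R1 is exhausted gives the bound.
\end{proof}

\begin{example}
Let $G$ be the MCCG with edges $B - D - C$ and $B \lr A \lr C$, and let $Y=D$. Its cycle has edges of both types, so the criterion of \citet{Pena2013a} is not applicable. If $Z=\{B,C\}$, then $\{A^1,A^2,A^3,B^2,B^3,C^2,C^3\}$ is an $A$-fort. So $A \ci_p D | \{B,C\}$ for some $p \in \NN(G)$. If $Z=B$, then R1 paints $D^2$, $C^2$ and $D^3$, and R2 paints $C^3$. Next, R1 paints $B^3$, $B^2$ and $A^2$, and R2 paints $A^3$. Finally, R1 paints $A^1$. So $A \nci_p D | B$ for all $p \in \NN(G)$.
\end{example}

\subsection{Discussion}

Theorems \ref{the:main} and \ref{the:algorithm} also cover latent and selection variables. It suffices to leave the former out of $A \cup Y \cup Z$ and to put the latter in $Z$. Moreover, the algorithm is informative when its answer is negative. Then, the final white set is the largest $A$-fort that is disjoint from $Y^1$. So $A \ci_p Y | Z$ implies $A \ci_p i | Z$ within $\NN(G)$ if and only if $i^1$ ends black.

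For concentration graphs, the three layers collapse into one.

\begin{corollary}\label{cor:ug}
Let $G$ have only undirected edges. Then, $A \tie_G Y | Z$ fails if and only if there is a connected set $F \subseteq V \sm (Y \cup Z)$ that contains $A$ and such that no node outside $F \cup Z$ has exactly one neighbor in $F$.
\end{corollary}

\begin{proof}
Given $F$, an $A$-fort is formed by $A^2$, the nodes $i^1$ and $i^3$ with $i \in F$, and the nodes $i^2$ such that $i \in Z$ has a neighbor in $F$. Conversely, let $S$ be an $A$-fort that is disjoint from $Y^1$, and recall that it is stalled. For $i \in Z$, the only neighbor of $i^2$ is $i^3$, so $i^3 \notin S$. For $i \notin Z \cup A$, the only neighbor of $i^1$ is $i^2$, so $i^2 \notin S$. For $i \notin Z$, R1 at $i^2$ shows that $i^1 \in S$ if and only if $i^3 \in S$. Thus, $F=\{i : i^3 \in S\}$ is as required by F1 and F2.
\end{proof}

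\section{Identifying Dependencies in WTC Graphoids}\label{sec:wtc}

In this section, we prove that the criterion remains sound when $G$ is a MMCCG of an arbitrary WTC graphoid $p$. There is no linear system now. We build instead a stalled set directly from the independencies in $p$. We need two auxiliary results, the first of which is graphical.

\begin{lemma}\label{lem:separation}
Let $J \subseteq ne[i]$ contain $i$ and all the nodes in $ne[i]$ that have no spouse. Then, $i \ci_p V \sm (ne[i] \cup sp(J)) | J \sm i$.
\end{lemma}

\begin{proof}
It suffices to show that every $(J \sm i)$-open path from $i$ ends in $ne[i] \cup sp(J)$. The initial undirected part of the path stays in $ne[i]$. Indeed, it cannot leave from a node $k$ with a spouse, because $ne[k] \subseteq ne[i]$. Nor can it leave from a node $k \neq i$ without spouses, because $k$ would be a non-triplex node in $J \sm i$. If the path goes on with an edge $k \lr l$, then $k \in J$ and $l \in sp(J)$. By C2, $l \notin J$. So $l$ cannot be a triplex node, and the path ends there.
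\end{proof}

Define
\begin{align*}
D&=Z \cup \{i \in V \sm (Z \cup A) : A \ci_p i | Z\},\\
U&=A \cup \{i \in Z : A \nci_p i | Z \sm i\}.
\end{align*}
In the Gaussian case, $D$ is the zero set of $v$ and $U$ is the support of $a$.

\begin{lemma}\label{lem:sets}
Let $U \sm A \subseteq W \subseteq D$.
\begin{itemize}
\item[(i)] If $i \notin W \cup A$, then $A \ci_p i | W$ if and only if $i \in D$.
\item[(ii)] If $i \in W$, then $A \ci_p i | W \sm i$ if and only if $i \notin U$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $A \ci_p Z \sm U | U \sm A$ by intersection, and $A \ci_p D \sm Z | Z$ by composition. So $A \ci_p D \sm U | U \sm A$ by contraction. Both if parts follow by weak union.

Assume that $A \ci_p i | W$ with $i \notin D$. Contraction with $A \ci_p W \sm U | U \sm A$ gives $A \ci_p i | U \sm A$. Composition with $A \ci_p Z \sm U | U \sm A$ and weak union give $A \ci_p i | Z$, which is a contradiction.

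Assume that $A \ci_p i | W \sm i$ with $i \in U \sm A$. Contraction with $A \ci_p D \sm W | W$ and weak union give $A \ci_p i | D \sm i$. Intersection with $A \ci_p D \sm Z | Z$ gives $A \ci_p i | Z \sm i$, which is a contradiction.
\end{proof}

We say that a node $i$ is
\begin{itemize}
\item quiet if $i \in D$ and $sp(i) \cap U=\emptyset$,
\item idle if $i$ has a spouse and $i \notin U$,
\item active if it is neither quiet nor idle, and
\item live if it is not quiet and $ne[i]$ contains an active node.
\end{itemize}
Note that $A$ is active, and that every active node is live. An active node is in $U$ if it has a spouse, and it is outside $D$ otherwise. Let
\[
S_p=\{i^1 : i \notin D\} \cup \{i^2 : i \in U\} \cup \{i^3 : i \text{ is live}\}.
\]

\begin{lemma}\label{lem:active}
If $i \in U$, then $ne[i]$ contains an active node.
\end{lemma}

\begin{proof}
Assume the contrary, and let $J$ be the set of quiet nodes in $ne[i]$. The other nodes in $ne[i]$ are idle. So $J$ contains $U \cap ne[i]$, in particular $i$, and all the nodes in $ne[i]$ without spouses. Moreover, $sp(J) \cap U=\emptyset$ and $A \notin J$. Lemma \ref{lem:separation} gives $i \ci_p U \sm J | J \sm i$. By weak union, $A \ci_p i | W \sm i$ with $W=(U \cup J) \sm A$. This contradicts Lemma \ref{lem:sets}(ii).
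\end{proof}

\begin{lemma}\label{lem:second}
No node $i^2$ has exactly one neighbor in $S_p$.
\end{lemma}

\begin{proof}
Assume that $i^2$ does. Then, $i$ is not quiet, because $i^2$ would have no neighbor in $S_p$. So the neighbor is $i^1$ or some $j^2$, and $i$ is not live. Therefore, $ne[i]$ has no active node, and $i$ is idle. Let $J$ be the set of nodes in $ne[i]$ without spouses. They are quiet, so $J \subseteq D$. Every $k \in ne[i] \sm J$ has $ne[k]=ne[i]$ by C1, so $k \notin U$ by Lemma \ref{lem:active}. Lemma \ref{lem:separation} for the set $J \cup i$ gives
\begin{equation}\label{eq:second}
i \ci_p U \sm (J \cup sp(i)) | J.
\end{equation}
Let $W=(U \cup J) \sm A$, and consider the following cases.
\begin{description}
\item[Case 1] The neighbor is $i^1$. Then, $i \notin D$ and $sp(i) \cap U=\emptyset$. So $A \ci_p i | W$ by (\ref{eq:second}) and weak union. This contradicts Lemma \ref{lem:sets}(i).

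\item[Case 2] The neighbor is $j^2$. Then, $i \in D$ and $sp(i) \cap U=j$. By Lemma \ref{lem:sets}(i), $A \ci_p i | W$. We claim that $i \ci_p j | W \sm j$. If $j=A$, this is the same statement. Otherwise, $A \ci_p i | W \sm j$ by (\ref{eq:second}) and $A \nci_p j | W \sm j$ by Lemma \ref{lem:sets}(ii), so the claim follows by weak transitivity. Contraction with (\ref{eq:second}) now gives $i \ci_p j | J$. The nodes in $J$ have no spouses and, by C2, they are not in the undirected component of $j$. So $j \ci_p J$ by composition, and $i \ci_p j$ by contraction. This contradicts that $i \lr j$ is in $G$.\qedhere
\end{description}
\end{proof}

\begin{lemma}\label{lem:third}
No node $i^3 \notin S_p$ has exactly one neighbor in $S_p$.
\end{lemma}

\begin{proof}
Assume that $i^3$ does. If $i \in U$, then $i^2 \in S_p$, and Lemma \ref{lem:active} gives a second neighbor in $S_p$. So $i \notin U$, and $ne[i]$ contains exactly one live node $j$, with $j \neq i$. This node is active. Otherwise, it would be idle, and the active node in $ne[j] \subseteq ne[i]$ would be a second live node. Since $i$ is adjacent to $j$ but not live, $i$ is quiet.

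Let $J$ be the set of quiet nodes in $ne[i]$, and let $J'=ne[i] \sm (J \cup j)$. The nodes in $J'$ are neither quiet nor live. So they are idle, and they are not neighbors of $j$. Let $T=U \sm (J \cup j)$ and $W=(U \cup J) \sm \{A,i\}$. Then, $T$ is disjoint from $ne[i] \cup sp(J)$, and
\[
W \sm j=(J \sm i) \cup (T \sm A).
\]
By Lemma \ref{lem:sets}(i), $A \ci_p i | W$. We first prove that $i \ci_p j | J \sm i$.
\begin{description}
\item[Case 1] $j$ has no spouse. Then, $j \notin D$ and, thus, $j \notin W$. Lemma \ref{lem:separation} for the set $J \cup j$ gives $i \ci_p T | (J \sm i) \cup j$. We claim that $i \ci_p j | W$, which we already know if $j=A$. Otherwise, $A \in T$, so $A \ci_p i | W \cup j$ by weak union. Since $A \nci_p j | W$ by Lemma \ref{lem:sets}(i), the claim follows by weak transitivity. Intersection with $i \ci_p T \sm A | (J \sm i) \cup j$ gives $i \ci_p j | J \sm i$.

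\item[Case 2] $j$ has a spouse. Then, $j \in U$. Lemma \ref{lem:separation} for the set $J$ gives $i \ci_p T | J \sm i$. We claim that $i \ci_p j | W \sm j$, which we already know if $j=A$. Otherwise, $A \in T$, so $A \ci_p i | W \sm j$ by weak union. Since $A \nci_p j | W \sm j$ by Lemma \ref{lem:sets}(ii), the claim follows by weak transitivity. Contraction with $i \ci_p T \sm A | J \sm i$ gives $i \ci_p j | J \sm i$.
\end{description}

Let $K$ be the undirected component of $i$. Every $k \in J'$ has a spouse, so $ne[k] \subseteq J \cup J'$. Apply Lemma \ref{lem:separation} to the node $k$ and the set $(J \cap ne[k]) \cup k$. By C2, it gives $k \ci_p K \sm ne[k] | J \cap ne[k]$. So $k \ci_p j | J$ by weak union, and $J' \ci_p j | J$ by composition. Together with $i \ci_p j | J \sm i$, this gives $i \ci_p j | ne(i) \sm j$ by contraction and weak union. Finally, $i \ci_p K \sm ne[i] | ne(i)$ by Lemma \ref{lem:separation}. Contraction and weak union then give $i \ci_p j | K \sm \{i,j\}$. This contradicts that $i - j$ is in $G$.
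\end{proof}

\begin{lemma}\label{lem:wtcstalled}
The set $S_p$ is stalled.
\end{lemma}

\begin{proof}
Note that $A^1, A^2, A^3 \in S_p$. A node $i^1 \neq A^1$ has no neighbor in $S_p$, because $G$ has no directed edges and $i \notin U$. By Lemmas \ref{lem:second} and \ref{lem:third}, R1 does not apply in the other two layers either.

As for R2, every live node is active or has an active neighbor. So it suffices to connect $i^3$ to $A^3$ within $S_p$ for each active node $i \neq A$. Let $W$ consist of $U \sm A$ and the nodes in $D$ without spouses. Since $i \notin D$ or $i \in U$, Lemma \ref{lem:sets} gives $A \nci_p i | W \sm i$. Hence, $G$ has a $(W \sm i)$-open path between $A$ and $i$. Take a shortest one.

An inner non-triplex node of this path has no spouse, because it could otherwise be skipped by C1. It is outside $W$, so it is outside $D$ and active. An end of a bidirected edge of the path is $A$, $i$ or a triplex node. In each case it is in $U$, because it has a spouse. So both ends of the edge are in $U$ and have a spouse in $U$, which makes them active. Replace each edge $j - k$ of the path with $j^3 k^3$, and each edge $j \lr k$ with the path $j^3, j^2, k^2, k^3$. This connects $A^3$ to $i^3$ within $S_p$.
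\end{proof}

\begin{theorem}\label{the:wtc}
For any MCCG $G$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $A \tie_G Y | Z$.
\item[(ii)] $A \nci_p Y | Z$ for every WTC graphoid $p$ that has $G$ as a MMCCG.
\item[(iii)] $A \nci_p Y | Z$ for every regular Gaussian distribution $p$ that has $G$ as a MMCCG.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that (ii) fails for $p$. Then, $Y \subseteq D$, so $S_p$ is disjoint from $Y^1$. By Lemmas \ref{lem:stalled} and \ref{lem:wtcstalled}, $A^1$ remains white. Since $G$ satisfies C3, (i) fails by Theorem \ref{the:algorithm}. Clearly, (ii) implies (iii). Finally, (iii) implies (i) by Theorem \ref{the:main}.
\end{proof}

\subsection{Discussion}

By Theorem \ref{the:wtc}, no sound criterion can read more dependencies of a variable from a MMCCG than ours. The gain over the earlier criteria is not limited to graphs with mixed cycles, as the following example shows.

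\begin{example}
Let $G$ have the nodes $V_1, \ldots, V_5$ and the edges $V_i - V_j$ with $1 \leq |i-j| \leq 2$. This is the concentration graph of a second order autoregression. Let $A=V_5$, $Y=\{V_1,V_2\}$ and $Z=\emptyset$. There are at least two paths from $V_5$ to $V_1$ that avoid $V_2$, and at least two from $V_5$ to $V_2$ that avoid $V_1$. So the criteria of \citet{Pena2009} and \citet{Pena2013a} do not identify a dependence. Now consider a set $F$ as in Corollary \ref{cor:ug}. The condition at $V_1$ excludes $V_3$ from $F$, and then the condition at $V_2$ excludes $V_4$. But then $V_3$ has exactly one neighbor in $F$. So there is no such set, and $V_5 \nci_p \{V_1,V_2\}$ for every WTC graphoid $p$ with concentration graph $G$.
\end{example}

The proof of Theorem \ref{the:wtc} uses that $G$ has no directed edges. We do not claim soundness for all WTC graphoids in the presence of such edges.

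\section{Hardness of Identifying Dependencies}\label{sec:hard}

In this section, we show that the problem becomes intractable if $A$ is replaced by a small set, or if C3 is dropped. All the queries below have $Z=\emptyset$. A formula in conjunctive normal form is monotone if each clause has only positive literals or only negative literals. Deciding whether a monotone formula is satisfiable is NP-complete \citep{Gold1978}.

\subsection{Dependencies between Sets of Variables}

Given a monotone formula, we build a connected undirected graph $H$ and two sets $X=\{x_1,x_2\}$ and $Y$. Each node in $Y$ is assigned one node in $X$, which we call its partner.
\begin{itemize}
\item For each variable $i$, take two triangles $\{s_i,r_i,k_i\}$ and $\{k_i,r'_i,t_i\}$, and the edges $x_1 - s_i$ and $x_2 - k_i$. Add a node $y_i \in Y$ with partner $x_1$, and the edge $y_i - t_i$.
\item For each positive clause $c$, add a node $y_c \in Y$ with partner $x_1$. Join it to $x_1$, and to $k_i$ for each variable $i$ in $c$.
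\item For each negative clause $c$, add a node $y_c \in Y$ with partner $x_2$. Join it to $x_2$, and to $t_i$ for each variable $i$ in $c$.
\item For the pair $\{x_1,x_2\}$, and for each pair $\{x,y\}$ where $x \in X$ is not the partner of $y \in Y$, add two new nodes. Join each of them to both nodes of the pair. We call these new nodes buffers.
\end{itemize}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $X \ci_p Y$ and $x_1 \ci_p x_2$ for some $p \in \NN(H)$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and let $W=V \sm (X \cup Y)$. We choose the concentration matrix $\Theta$ so that
\begin{equation}\label{eq:schur}
\Theta_{xy}-\Theta_{xW}\,\Gamma\,\Theta_{Wy}=0, \qquad \text{where } \Gamma=(\Theta_{WW})^{-1},
\end{equation}
for all $x \in X$ and $y \in (X \cup Y) \sm x$. This suffices, because the left-hand side is an entry of the concentration matrix of $X \cup Y$.

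Let the diagonal entries be 10 at $s_i$, $k_i$ and $t_i$, and 1 at the other nodes of $W$. Give weight 1 to every edge with an end in a triangle, except that $s_i - k_i$ has weight 2 if $i$ is true, and $k_i - t_i$ has weight 2 if $i$ is false. Eliminating $r_i$ and $r'_i$ from $\Theta_{WW}$ leaves on $(s_i,k_i,t_i)$ the block
\[
\begin{pmatrix} 9&1&0\\ 1&8&0\\ 0&0&9 \end{pmatrix} \text{ if $i$ is true}, \qquad \begin{pmatrix} 9&0&0\\ 0&8&1\\ 0&1&9 \end{pmatrix} \text{ if $i$ is false}.
\]
So $\Theta_{WW} \succ 0$ and $\Gamma_{s_i t_i}=0$, which gives (\ref{eq:schur}) for $x_1$ and $y_i$. Moreover, $(\Gamma_{s_i k_i},\Gamma_{k_i t_i})$ is $(-1/71,0)$ if $i$ is true, and $(0,-1/71)$ otherwise. If a clause $c$ has $m \geq 1$ true literals, give weight $-m/71$ to the edge between $y_c$ and its partner. This gives (\ref{eq:schur}) for that pair. Each remaining pair has two buffers, which contribute two arbitrary nonzero terms to its equation and nothing to the others. Every real number is a sum of two nonzero numbers, so these equations can be met too. Finally, large diagonal entries on $X \cup Y$ make $\Theta$ positive definite.
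\end{proof}

\begin{lemma}\label{lem:no}
If $X \ci_p Y$ for some WTC graphoid $p$ with concentration graph $H$, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Marginalizing out a node $k$ can change the concentration graph only between two neighbors of $k$. Indeed, let $i$ not be a neighbor of $k$, and let $W=V \sm \{i,j,k\}$. Then, $i \ci_p k | W \cup j$. So $i \ci_p j | W \cup k$ and $i \ci_p j | W$ are equivalent by intersection, contraction and weak union.

Marginalize out the buffers and the nodes $r_i$ and $r'_i$, one at a time. The result is a WTC graphoid. Its concentration graph $H'$ can differ from the corresponding induced subgraph of $H$ only at the pairs with buffers and at the edges $s_i - k_i$ and $k_i - t_i$. Let $x$ be the partner of $y \in Y$. By weak union, $x \ci_p y | (X \cup Y) \sm \{x,y\}$. By the single path criterion, the number of paths between $x$ and $y$ in $H'$ that avoid the rest of $X \cup Y$ is not one.

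For $y_i$, this means that $s_i - k_i$ and $k_i - t_i$ are not both in $H'$. For a clause $c$, the edge between $y_c$ and its partner is one such path, so there must be another. Hence, $c$ has a variable $i$ such that $s_i - k_i$ is in $H'$ if $c$ is positive, and $k_i - t_i$ is in $H'$ if $c$ is negative. The formula is thus satisfied by making $i$ true exactly when $s_i - k_i$ is in $H'$.
\end{proof}

\begin{theorem}\label{the:two}
Let $\mathcal{P}$ be any class of WTC graphoids that includes the regular Gaussian ones. It is coNP-hard to decide whether $X \nci_p Y$ for every $p \in \mathcal{P}$ with a given concentration graph, even if $|X|=2$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:yes} and \ref{lem:no}, the answer for $H$ is positive if and only if the formula is unsatisfiable.
\end{proof}

Recall that $\exists\mathbb{R}$ is the class of problems that reduce in polynomial time to the solvability over $\mathbb{R}$ of a system of polynomial equations and inequalities, and that $\forall\mathbb{R}$ consists of their complements. It is $\exists\mathbb{R}$-complete to decide whether a matroid of rank three, given by its bases, is representable over $\mathbb{R}$ \citep{Mnev1988,Kim2024}. By deleting loops and parallel elements, we may assume that every two elements are independent.

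\begin{theorem}\label{the:three}
It is $\forall\mathbb{R}$-complete to decide whether $X \nci_p Y$ for every regular Gaussian distribution $p$ with a given concentration graph, even if $|X|=3$.
\end{theorem}

\begin{proof}
The existence of a counterexample is a polynomial system in $\Theta$, its inverse and a Cholesky factor. So the problem is in $\forall\mathbb{R}$.

Given a matroid as above, let $X=\{x_1,x_2,x_3\}$. For each element $i$, take a node $w_i$ and join it to all of $X$. For each dependent triple, add a node to $Y$ and join it to the three corresponding nodes $w_i$. For each basis and each $l \in \{1,2,3\}$, add a node to $Y$ and join it to the three corresponding nodes $w_i$ and to $x_l$. Given a concentration matrix $\Theta$ with this graph, let $z_i=\Theta_{Xw_i}/\Theta_{w_iw_i} \in \mathbb{R}^3$. As in (\ref{eq:schur}), $X \ci_p Y$ if and only if
\begin{equation}\label{eq:matroid}
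\Theta_{Xy}=\sum_i \Theta_{w_i y}\, z_i \quad \text{for all } y \in Y.
\end{equation}
If (\ref{eq:matroid}) holds, then the vectors of a dependent triple are linearly dependent, and those of a basis span the three coordinate vectors. So the vectors $z_i$ represent the matroid.

Conversely, take a representation by vectors $z_i$. After a generic change of coordinates, no $z_i$ has a zero entry, and the expansion of each coordinate vector in each basis has three nonzero coefficients. The linear relation of a dependent triple has three nonzero coefficients too, because every two elements are independent. Use all these coefficients as the entries $\Theta_{w_i y}$. Let $\Theta_{Xw_i}=z_i$ and $\Theta_{w_iw_i}=1$, and give weight 1 to the edges between $X$ and $Y$. Then, (\ref{eq:matroid}) holds. Large diagonal entries on $X \cup Y$ make $\Theta$ positive definite.
\end{proof}

\subsection{Dependencies in Chain Graphs}

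We now return to a single variable $A$.

\begin{theorem}\label{the:amp}
Given an AMP CG $G$, it is coNP-complete to decide whether $A \nci_p Y | Z$ for all $p \in \NN(G)$.
\end{theorem}

\begin{proof}
By Theorem \ref{the:main}, an $A$-fort that is disjoint from $Y^1$ certifies a negative answer. So the problem is in coNP. Given a monotone formula, start with an edge $h \ra A$ and add the following.
\begin{itemize}
\item For each variable $i$, the edges $y_i \ra s_i$, $h \ra s_i$, $s_i \ra k_i$, $s_i \ra r_i \ra k_i$, $k_i \ra A$ and $k_i \ra t_i \ra A$.
\item For each variable $i$ and each $u \in \{r_i,k_i\}$, the edges $u - y_u$, $u - g_u \ra A$ and $u - g'_u \ra A$.
\item For each positive clause $c$, the edges $A \ra y_c$ and $k_i \ra y_c$ for each variable $i$ in $c$.
\item For each negative clause $c$, the edges $y_c \ra A$ and $y_c \ra k_i$ for each variable $i$ in $c$.
\end{itemize}
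The result is a CG. Let $Y$ consist of all the nodes $y_i$, $y_u$ and $y_c$, and let $Z=\emptyset$. As in the proof of Lemma \ref{lem:sound}, the vector $v$ of covariances with $A$ is determined by
\[
a=e_A+\Lambda^T a, \qquad \Theta b=a, \qquad v=b+\Lambda v.
\]
We have $a_{y_u}=0$, and $a_{y_c}=b_{y_c}=0$ for every positive clause $c$. So $a_A=1$. Also, $v_A>0$. Let $\alpha_i=\Lambda_{k_i s_i}+\Lambda_{k_i r_i}\Lambda_{r_i s_i}$, and note that $a_{s_i}=\alpha_i a_{k_i}$.

Assume that $A \ci_p Y$, that is, $v$ vanishes on $Y$. If $y \in Y$ has no parent and no neighbor, then $a_y=\Theta_{yy}v_y=0$. For $y=y_i$, this gives $\alpha_i a_{k_i}=a_{s_i}=0$. Next, $b_{y_u}=v_{y_u}=0$, so row $y_u$ of $\Theta b=a$ gives $b_u=0$ for $u \in \{r_i,k_i\}$. Therefore, $v_{k_i}=\alpha_i v_{s_i}$. Make $i$ true exactly when $\alpha_i \neq 0$. Then, $a_{k_i}=0$ if $i$ is true, and $v_{k_i}=0$ if $i$ is false. Positive and negative clauses satisfy, respectively,
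\begin{equation}\label{eq:clauses}
0=v_{y_c}=\Lambda_{y_c A}v_A+\sum_{i \in c}\Lambda_{y_c k_i}v_{k_i}, \qquad 0=a_{y_c}=\Lambda_{A y_c}+\sum_{i \in c}\Lambda_{k_i y_c}a_{k_i}.
\end{equation}
The first term of each right-hand side is nonzero. So each positive clause has a true variable, and each negative clause has a false one.

Conversely, fix a satisfying assignment. Give coefficient $-1$ to $k_i \ra A$ if $i$ is true, and to $s_i \ra k_i$ if $i$ is false. Give coefficient 1 to the other directed edges, except those between $A$ and the nodes $y_c$. Then, $(\alpha_i,a_{k_i})$ is $(2,0)$ if $i$ is true, and $(0,2)$ otherwise. So $a_{s_i}=a_{y_i}=0$, $a_h=1$ and $a_{r_i}=a_{k_i}$. For a negative clause, the second equation in (\ref{eq:clauses}) determines a nonzero value of $\Lambda_{A y_c}$.

For $u \in \{r_i,k_i\}$, set $\Theta_{uu}=20$, $\Theta_{u y_u}=1$, $\Theta_{u g_u}=3$ and $\Theta_{u g'_u}=a_u-3$. Let the other diagonal entries be 1. Then, $\Theta \succ 0$, and the solution of $\Theta b=a$ has $b_u=b_{y_u}=0$ and $b_{g_u}=b_{g'_u}=1$. Thus, $v$ vanishes at the nodes $y_i$ and $y_u$ and at the nodes of the negative clauses. Moreover, $v_{s_i}=v_h=1$ and $v_{k_i}=\alpha_i$. For a positive clause, the first equation in (\ref{eq:clauses}) now determines a nonzero value of $\Lambda_{y_c A}$, which affects no other entry of $v$. So $A \ci_p Y$ for some $p \in \NN(G)$.
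\end{proof}

In the Gaussian model of a LWF CG \citep{Lauritzen1996}, each undirected component given the values $z$ of its parents has covariance matrix $\Theta^{-1}$ and mean $\Theta^{-1}Bz$. The edge parameters are the off-diagonal entries of $\Theta$ and the entries of $B$.

\begin{theorem}\label{the:lwf}
Given a LWF CG, it is coNP-hard to decide whether $A \nci_p Y$ for every distribution $p$ in its Gaussian model whose edge parameters are all nonzero.
\end{theorem}

\begin{proof}
Take $H$, $X$ and $Y$ as in Lemmas \ref{lem:yes} and \ref{lem:no}. Add a common parent of $x_1$ and $x_2$. Add also a separate parent $y'$ for each $y \in Y \cup x_2$, and let $Y'$ be the set of the nodes $y'$. Let $\Gamma=\Theta^{-1}$ for the component $H$. The marginal covariance matrix of this component is
\[
\Gamma+\Gamma\Big(ww^T+\sum_{y \in Y \cup x_2} d_y e_y e_y^T\Big)\Gamma,
\]
where $d_y>0$ and $w$ has support $X$. The covariance of $x_1$ and $y'$ is a nonzero multiple of $\Gamma_{x_1 y}$. If all these covariances vanish, then that of $x_1$ and $y \in Y$ equals $w_{x_1}w_{x_2}\Gamma_{x_1x_1}\Gamma_{x_2y}$. So $x_1 \ci_p Y \cup Y'$ if and only if $\Gamma_{XY}=0$ and $\Gamma_{x_1x_2}=0$. By the two lemmas, this can happen if and only if the formula is satisfiable.
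\end{proof}

\subsection{Discussion}

Theorems \ref{the:algorithm}, \ref{the:wtc} and \ref{the:two} settle how far an efficient criterion can go in reading dependencies from a MMCCG. All those with a single variable on one side can be read in polynomial time. Unless P${}={}$NP, every sound polynomial time criterion misses some dependence with two variables on one side.

The results also distinguish the interpretations of CGs. Separation can be decided in polynomial time under the AMP, LWF and multivariate regression interpretations. The guaranteed Gaussian dependencies of a variable can be decided in polynomial time under the last one, whose graphs are ADMGs, but not under the other two unless P${}={}$NP.

Two questions remain open. Our reductions use a large set $Y$, so they do not determine the complexity for AMP and LWF CGs when $Y$ is a single variable too. Also, Lemma \ref{lem:complete} uses acyclicity to make $L$ invertible, and we do not know which condition must be added to Definition \ref{def:fort} to allow directed cycles.

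\begin{thebibliography}{99}

\bibitem[AIM Group(2008)]{AIM2008}
AIM Minimum Rank -- Special Graphs Work Group. Zero forcing sets and the minimum rank of graphs. \emph{Linear Algebra and its Applications}, 428:1628--1648, 2008.

\bibitem[Andersson et~al.(2001)]{Andersson2001}
S. A. Andersson, D. Madigan and M. D. Perlman. Alternative Markov properties for chain graphs. \emph{Scandinavian Journal of Statistics}, 28:33--85, 2001.

\bibitem[Barioli et~al.(2010)]{Barioli2010}
F. Barioli, W. Barrett, S. M. Fallat, H. T. Hall, L. Hogben, B. Shader, P. van den Driessche and H. van der Holst. Zero forcing parameters and minimum rank problems. \emph{Linear Algebra and its Applications}, 433:401--411, 2010.

\bibitem[Becker et~al.(2000)]{Becker2000}
A. Becker, D. Geiger and C. Meek. Perfect tree-like Markovian distributions. In \emph{Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence}, 2000.

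\bibitem[Bouckaert(1995)]{Bouckaert1995}
R. R. Bouckaert. \emph{Bayesian Belief Networks: From Construction to Inference}. PhD thesis, University of Utrecht, 1995.

\bibitem[Drton et~al.(2024)]{Drton2024}
M. Drton, L. Henckel, B. Hollering and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

\bibitem[Fast and Hicks(2018)]{Fast2018}
C. C. Fast and I. V. Hicks. Effects of vertex degrees on the zero-forcing number and propagation time of a graph. \emph{Discrete Applied Mathematics}, 250:215--226, 2018.

\bibitem[Gold(1978)]{Gold1978}
E. M. Gold. Complexity of automaton identification from given data. \emph{Information and Control}, 37:302--320, 1978.

\bibitem[Han and Liang(2026)]{Han2026}
Z. Han and Y. Liang. Zero forcing, support varieties, and boundary complexes. arXiv:2610.31109, 2026.

\bibitem[Hicks et~al.(2022)]{Hicks2022}
I. V. Hicks, B. Brimkov, L. Deaett, R. Haas, D. Mikesell, D. Roberson and L. Smith. Computational and theoretical challenges for computing the minimum rank of a graph. \emph{INFORMS Journal on Computing}, 34, 2022.

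\bibitem[IMA-ISU Group(2010)]{IMA2010}
IMA-ISU Research Group on Minimum Rank. Minimum rank of skew-symmetric matrices described by a graph. \emph{Linear Algebra and its Applications}, 432:2457--2472, 2010.

\bibitem[Kim et~al.(2024)]{Kim2024}
E. J. Kim, A. de Mesmay and T. Miltzow. Representing matroids over the reals is $\exists\mathbb{R}$-complete. \emph{Discrete Mathematics and Theoretical Computer Science}, 26, 2024.

\bibitem[Lauritzen(1996)]{Lauritzen1996}
S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Mn\"ev(1988)]{Mnev1988}
N. E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, 527--543. Springer, 1988.

\bibitem[Pe\~na(2007)]{Pena2007}
J. M. Pe\~na. Reading dependencies from polytree-like Bayesian networks. In \emph{Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence}, 2007.

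\bibitem[Pe\~na(2013a)]{Pena2013a}
J. M. Pe\~na. Learning AMP chain graphs and some marginal models thereof under faithfulness: Extended version. arXiv:1303.0691, 2013.

\bibitem[Pe\~na(2013b)]{Pena2013b}
J. M. Pe\~na. Reading dependencies from covariance graphs. \emph{International Journal of Approximate Reasoning}, 54, 2013. arXiv:1010.4504.

\bibitem[Pe\~na(2014)]{Pena2014}
J. M. Pe\~na. Marginal AMP chain graphs. \emph{International Journal of Approximate Reasoning}, 55:1185--1206, 2014.

\bibitem[Pe\~na et~al.(2009)]{Pena2009}
J. M. Pe\~na, R. Nilsson, J. Bj\"orkegren and J. Tegn\'er. An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. \emph{Journal of Machine Learning Research}, 10:1071--1094, 2009.

\bibitem[Richardson and Spirtes(2002)]{Richardson2002}
T. Richardson and P. Spirtes. Ancestral graph Markov models. \emph{The Annals of Statistics}, 30:962--1030, 2002.

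\bibitem[Studen\'y(2005)]{Studeny2005}
M. Studen\'y. \emph{Probabilistic Conditional Independence Structures}. Springer, 2005.

\bibitem[Uhler et~al.(2013)]{Uhler2013}
C. Uhler, G. Raskutti, P. B\"uhlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{The Annals of Statistics}, 41:436--463, 2013.

\bibitem[van Waarde et~al.(2020)]{vanWaarde2020}
H. J. van Waarde, P. Tesi and M. K. Camlibel. Necessary and sufficient topological conditions for identifiability of dynamical networks. \emph{IEEE Transactions on Automatic Control}, 65, 2020. arXiv:1807.09141.

\bibitem[Wermuth(2012)]{Wermuth2012}
N. Wermuth. Traceable regressions. \emph{International Statistical Review}, 80:415--438, 2012.

\end{thebibliography}

\end{document}
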